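# ASYMPTOTICALLY OPTIMAL RESPONSIVE SUPPRESSION OF PARTIALLY OBSERVED HAWKES NETWORKS NEAR CRITICALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A responsive neurostimulator must decide when to suppress an epileptic network from the few populations it records. In a nonnegative linear Hawkes network with hidden populations, probe responses and baseline rates are known to determine the benefit of constant suppression. We solve the feedback problem in the near-critical limit. The network is irreducible, its kernels are bounded and decay exponentially, its spectral radius is $1+O(\varepsilon)$, and the average stimulation cost is of order $\varepsilon$. For every actuator whose cost is at least proportional to the suppression it delivers, a simple rule is asymptotically optimal: count events at one recorded site, and play a fixed burst when the count exceeds a threshold. No controller does better in the limit, even one that knows the network and sees every hidden event. The optimal tradeoff is determined by the time-resolved probe response, the baseline rates, and one further number $\nu$, the Gamma shape of resting activity. For graded actuators we give the tradeoff in closed form. At criticality, feedback multiplies the burden left by the best constant dose by $\nu/(\nu+1)$. Just above criticality, it can hold burden at order $1/\varepsilon$ on a dose too small for constant suppression exactly when $\nu<1$.

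## 1 INTRODUCTION

Responsive treatment of focal epilepsy involves a choice of time as well as place. An implanted device monitors a few sites and delivers a programmed burst when a detector fires (Nair et al., 2020). Most of the network is unrecorded. A controller with more electrodes, a full network model, or adaptive waveforms might therefore do much better.

PULSE (Anonymous, 2027) settles the choice of place for constant suppression in a linear Hawkes model: observed probe responses and baseline rates determine its benefit, whatever the hidden network. That argument uses closed equations for mean rates. Under feedback, suppression is correlated with activity and those equations no longer close. The controller faces a partially observed problem whose state is the whole event history, and its actions change what it later sees.

We show that this problem has an exact solution near criticality, a regime proposed as a marker of seizure susceptibility (Maturana et al., 2020). Activity then follows one slow variable, which every recorded site reveals. Brief stimulation multiplies that variable by a factor that probe responses predict.

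The answer is explicit for a stable, nearly critical network and a graded actuator, whose dose is the logarithm of the gain reduction. Let $z$ be the average dose times the largest integrated own-site probe response. The best constant dose removes the fraction $z/(1+z)$ of baseline burden. In the limit, the best feedback controller removes the fraction

$$\frac{zL}{\nu},\qquad\text{where}\quad L^{\nu-1}e^{-L}=z\int_0^L u^{\nu-1}e^{-u}\,du. \tag{1}$$

Here $\nu$ is the shape of the Gamma law of resting activity. For $\nu=1$ the fraction is $z\log(1+1/z)$. At $z=0.1$ this is 24%, against 9% for constant suppression. Under Assumptions 1 and 2 below, we make two contributions.

**Optimal feedback from one recorded site.** We determine the limiting optimal tradeoff between burden and stimulation cost over all nonanticipating controllers, including those that observe the hidden populations. Threshold-triggered fixed bursts attain it (Theorem 1).

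**Predicting the value of feedback.** We identify the measurements that determine this tradeoff and show that those of PULSE alone do not (Theorem 2). For graded actuators we compute it, and find a transition at $\nu=1$ in the dose needed to contain an unstable network (Theorem 3).

## 2 Related Work

**Probe-based target selection.** Anonymous (2027) introduced decision identifiability and the gain intervention used here. Its results are exact for every stable network and concern constant gains. Ours concern arbitrary feedback and include slightly unstable networks, but hold only in a limit.

**Control of self-exciting processes.** Stochastic control has been used to steer Hawkes activity by adding events (Zarezade et al., 2018). Recent work constructs near-optimal state feedback for Hawkes jump-diffusions by dynamic programming (arXiv:2612.34616) and derives a threshold policy for a Hawkes stopping problem (arXiv:2612.09778). We know of no earlier optimality result for feedback suppression of a Hawkes network with hidden populations.

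**Critical limits and heavy-traffic control.** Uncontrolled nearly unstable Hawkes processes converge to square-root diffusions (Jaisson & Rosenbaum, 2015; Xu, 2024), which is the origin of the Gamma law. Solving a one-dimensional limit and proving a threshold policy asymptotically optimal is the heavy-traffic program of queueing theory (Harrison, 1988; Bell & Williams, 2001). Our treatment of the limiting problem follows ergodic impulse control (Jack & Zervos, 2006; Helmes et al., 2017). We also use the distinguished line of descent of branching theory (Lyons et al., 1995). The new difficulty is that a strong burst pushes the network away from its slow mode at exactly the times when the control acts. Lemmas 3 and 4 handle this with a pathwise identity valid for every adaptive waveform.

## 3 Model and control objective

Consider $n$ populations, of which a nonempty set $O$ is recorded. Rows of the excitation kernel $\Phi(t)$ index receiving populations.

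**Assumption 1 (Critical reference network).** *The kernel satisfies $0\le\Phi_{ij}(t)\le C_0e^{-\beta_0t}$ for some $\beta_0>0$. The matrix $K=\int_0^\infty\Phi$ is irreducible with spectral radius one. The baseline $\mu$ and burden weights $c$ are nonnegative and nonzero, and $c$ vanishes outside $O$.*

Let $w$ and $v$ be the positive right and left Perron vectors of $K$. We normalize them, and define $\nu$, by

$$v^\top\Big(\int_0^\infty t\,\Phi(t)\,dt\Big)w=1,\qquad \sum_jv_j^2w_j=2,\qquad \nu=v^\top\mu. \tag{2}$$

Fix $\kappa\in\mathbb R$ and set the excitability to $\rho=1+\kappa\varepsilon/(v^\top w)$. The network starts empty at time zero. With event counts $N$, its drive is

$$\lambda(t)=\mu+\rho\Lambda(t),\qquad \Lambda(t)=\int_{(0,t)}\Phi(t-u)\,dN(u).$$

Without control it is stable for $\kappa<0$, and its mean activity grows exponentially for $\kappa>0$. We let $\varepsilon\to0$ with everything else fixed.

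**Assumption 2 (Actuator).** *The allowed gain vectors form a Borel set $\mathcal A\subset[0,1]^n$ containing $\mathbf 1$ and at least one other vector. Hidden gains equal one. The cost rate $h:\mathcal A\to[0,\infty)$ is Borel, with $h(\mathbf 1)=0$ and $h(\alpha)\ge h_0\sum_j(1-\alpha_j)$ for some $h_0>0$.*

This covers on/off devices charged by duty cycle, limits on the number of active channels, and contacts that suppress several recorded sites together.

A *controller* is an $\mathcal A$-valued process $\alpha(t)$, predictable in a filtration in which $N_j$ has intensity $\alpha_j(t)\lambda_j(t)$. It may use the true network, all past observed and hidden events, and randomization. Its scaled burden and cost are

$$W=\frac{\varepsilon}{c^\top w}\limsup_{T\to\infty}\frac{\mathbb E\,c^\top N(0,T]}{T},\qquad P=\frac1\varepsilon\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^Th(\alpha(t))\,dt.$$

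We minimize $W+pP$ at a price $p>0$, or minimize $W$ subject to a budget $P\le\delta$.

## 4 Predicting feedback benefits from local probes

### 4.1 Probe responses determine the effect of a burst

At criticality, a unit probe at $j$ raises the mean rate at $i$ after delay $t$ by $U_{ij}(t)$, where $U=\sum_{k\ge1}\Phi^{*k}$. The observed block $U_{OO}$ is the limit, as $\varepsilon\to0$, of the time-resolved response to calibrated probes. It has a plateau: $U(t)\to wv^\top$ (Lemma 1).

A *burst* is a measurable $\mathcal A$-valued function $\alpha$ that equals $\mathbf 1$ outside an interval $(0,\ell]$ and has finite cost $A(\alpha)=\int h(\alpha(t))\,dt$. Its *survival fraction* $\sigma(\alpha)$ is defined by

$$y_j(t)=v_j-\sum_i\int_t^\infty(1-\alpha_i(u))\,y_i(u)\,U_{ij}(u-t)\,du,\qquad \sigma=1-\sum_jw_j\int(1-\alpha_j)\,y_j\,dt. \tag{3}$$

The first equation is a Volterra equation with a bounded kernel, so it has a unique locally bounded solution. Lemma 3 shows that $\sigma\in[0,1]$ is the fraction of ongoing activity left after the burst.

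### 4.2 One threshold and one burst match every controller

Choose any recorded site $i$, a level $L>0$, and a burst with $\sigma<1$. The *threshold–burst rule* acts at multiples of $B=\varepsilon^{-2/3}$. It plays the burst if site $i$ produced at least $Lw_i/\varepsilon$ events during the preceding unit of time. Otherwise it does nothing.

To describe its performance, put

$$D(x)=\frac{x^{\nu-1}e^{\kappa x}}{\int_0^xu^{\nu-1}e^{\kappa u}du},\qquad m(x)=\frac{\int_0^xu^{\nu}e^{\kappa u}du}{\int_0^xu^{\nu-1}e^{\kappa u}du},$$

$$\tau=\int_{\sigma L}^L\frac{dx}{xD(x)},\qquad \overline W=\frac1\tau\int_{\sigma L}^L\frac{m(x)\,dx}{xD(x)},\qquad \overline P=\frac{A(\alpha)}{\tau}. \tag{4}$$

Taking infima over rules, let $g(p)=\inf(\overline W+p\overline P)$ and $\delta_c=\inf\overline P$. Let $F(\delta)$ be the infimum of the mean of $\overline W$ over mixtures of two rules whose mean $\overline P$ is at most $\delta$. Thus $F(\delta)=\infty$ for $\delta<\delta_c$.

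**Theorem 1 (Optimal responsive suppression).** *Under Assumptions 1 and 2, the following hold as $\varepsilon\to0$.*

*(a) Every threshold–burst rule, with any recorded sensor, satisfies $W\le\overline W+o(1)$ and $P\le\overline P+o(1)$.*

*(b) For each $p>0$, the infimum of $W+pP$ over all controllers tends to $g(p)$.*

*(c) For each $\delta>0$ other than $\delta_c$, the infimum of $W$ over all controllers with $P\le\delta$ tends to $F(\delta)$.*

A single rule therefore comes within any fixed tolerance of the priced optimum. For a budget above $\delta_c$, an initial random choice between two rules does so.

The proof tracks the scaled reproductive value $X$ of past events. Between interventions, $X$ behaves like a diffusion with generator

$$\mathcal Lf(x)=xf''(x)+(\nu+\kappa x)f'(x).$$

Whatever gains a controller applies in a window of length $B$, their effect is close to replacing $X$ by $\sigma X$. A test function for $\mathcal L$ then bounds all controllers at once. Appendices A–D give the details.

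### 4.3 One passive number completes the decision information

Write $R=[(I-\rho K)^{-1}]_{OO}$ for the integrated probe response of a stable network and $r$ for its baseline rates. In the stable case, rescaling $\varepsilon$ lets us take $\kappa=-1$.

**Theorem 2 (Decision identifiability under feedback).** *Under Assumptions 1 and 2:*

*(a) For a given actuator and $\kappa$, the quantities in (4), and hence $g$ and $F$, depend on the network only through $U_{OO}$ and $\nu$.*

*(b) Let $\kappa=-1$. Then $R_{jj}\sim v_jw_j/\varepsilon$ and $r_i\sim\nu w_i/\varepsilon$. The stationary unit-time count at any site, divided by its mean, converges in law to a Gamma variable with shape $\nu$ and mean one.*

*(c) There are networks with identical time-resolved observed responses and identical observed baseline rates at every $\rho<1$, but different $\nu$.*

For a stable network, the optimal remaining fraction of baseline burden thus tends to $F(\delta)/\nu$, and the count threshold is asymptotically $Lr_i/\nu$. Both can be obtained from recorded sites.

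## 5 The value of feedback for graded suppression

Call an actuator *graded* on a nonempty set $\mathcal J\subset O$ if it meets three conditions:

- It changes only gains in $\mathcal J$.
- Its cost satisfies $h(\alpha)\ge\sum_j\log(1/\alpha_j)$.
- For each $j\in\mathcal J$ and all small $a>0$, it allows gain $e^{-a}$ at $j$ alone, at cost $a+o(a)$.

Divisive gains $1/(1+a_j)$ with cost $\sum_ja_j$ are an example. Set $\gamma=\max_{j\in\mathcal J}v_jw_j$.

**Theorem 3 (Closed form and the transition at $\nu=1$).** *Under Assumptions 1 and 2, let the actuator be graded.*

*(a) We have $\gamma\delta_c=\inf_xD(x)$. For $\delta>\delta_c$,*

$$F(\delta)=m(L),\qquad L=\min\{x:D(x)=\gamma\delta\}.$$

*Weak bursts at a single site attaining $\gamma$ approach this value without randomization.*

*(b) If $\gamma\delta>\kappa$, the best constant gain within budget $\delta>0$ has $W\to\nu/(\gamma\delta-\kappa)$. If $\gamma\delta<\kappa$, every constant gain within budget has infinite burden for small $\varepsilon$. At $\kappa=0$, the ratio of optimal feedback burden to optimal constant burden tends to $\nu/(\nu+1)$.*

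*(c) Let $\kappa>0$. Then $\delta_c<\kappa/\gamma$ if $\nu<1$, and $\delta_c=\kappa/\gamma$ if $\nu\ge1$.*

Equation (1) is the case $\kappa=-1$ with $z=\gamma\delta$, because then $m(L)=\nu-LD(L)$. The remaining fraction of burden is asymptotic to $\nu/((\nu+1)z)$ for large $z$. The networks of Theorem 2(c) therefore have different feedback benefits, although they agree under every constant suppression.

## 6 Discussion and Conclusion

Near criticality, a detector on one channel followed by a programmed burst is an asymptotically optimal architecture in this model. Observing hidden populations or adapting the waveform during delivery cannot improve the leading-order result. For graded actuators, the advantage of feedback at a given dose is set by the variability of resting activity, whose limiting law has squared coefficient of variation $1/\nu$.

The results have definite limits. They concern event burden in a linear, nonnegative, irreducible model whose event rates grow like $1/\varepsilon$. We give no error bound at a fixed excitability and report no experiments. Below $\delta_c$ we prove that burden cannot remain of order $1/\varepsilon$, which is weaker than proving it infinite. For a general actuator, choosing the best burst is a deterministic optimization through (3) and (4), for which we claim no efficient algorithm.

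## AI USE STATEMENT

This manuscript, including its proofs, was written by an AI system.

## A NOTATION AND THE SLOW VARIABLE

We write $|\cdot|$ for the entrywise $\ell^1$ norm and $\circ$ for the entrywise product. Constants $C$ may depend on the network, $\kappa$, the actuator, and any test function, rule or bound fixed in the argument. They do not depend on $\varepsilon$, $T$, or the controller. Terms $o(\cdot)$ refer to $\varepsilon\to0$ with the same uniformity. Throughout, $\varepsilon$ is small and $B=\varepsilon^{-2/3}$, so $\varepsilon^{-1/2}\ll B\ll\varepsilon^{-1}$.

Since $|\lambda(t)|\le C(1+|N(0,t)|)$, comparison with a linear birth process gives finite moments on bounded intervals. Call $f\in C^3[0,\infty)$ *regular* if $f',f'',f'''$ are bounded and $f''$ is integrable. We extend such functions linearly to $x<0$.

### A.1 The response plateau

**Lemma 1.** *$U(t)=wv^\top+G(t)$, where $|G(t)|\le Ce^{-\beta t}$ for some $\beta>0$.*

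*Proof.* The Laplace transform $\widehat\Phi(z)$ is analytic for $\Re z>-\beta_0$. It tends to zero as $|z|\to\infty$ in $\Re z\ge-\beta_0/2$. If $\Re z\ge0$ and $z\ne0$, then $|\widehat\Phi_{ij}(z)|<K_{ij}$ whenever $K_{ij}>0$, so $I-\widehat\Phi(z)$ is invertible.

At zero, the simple eigenvalue one has projector $wv^\top/(v^\top w)$. By (2), its derivative is $-1/(v^\top w)$. Hence, for some $0<\beta<\beta_0/2$, the only singularity of $(I-\widehat\Phi)^{-1}$ in $\Re z\ge-\beta$ is a simple pole at zero with residue $wv^\top$.

The transform of $U-\Phi$ is $\widehat\Phi(I-\widehat\Phi)^{-1}\widehat\Phi$. By Plancherel's theorem it is integrable on vertical lines in this half-plane that avoid zero. Moving the inversion contour to $\Re z=-\beta$ proves the claim. ∎

### A.2 Averaging under an arbitrary controller

Let $q=(\mathbf 1-\alpha)\circ\lambda$ be the blocked drive and $d\widetilde N=dN-(\lambda-q)dt$ the compensated counts. Define

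$$dZ=dN-\Lambda\,dt=(\mu+(\rho-1)\Lambda-q)\,dt+d\widetilde N,\qquad M=v^\top Z,\qquad X=\varepsilon M.$$

Since $v^\top K=v^\top$,

$$M(s)=\int_s^\infty v^\top\!\int_{(0,s]}\Phi(t-u)\,dN(u)\,dt\ \ge0. \tag{5}$$

Solving $\Lambda=\Phi*\Lambda+\Phi*dZ$ gives, for almost every time,

$$\Lambda=U*dZ=wM+G*dZ. \tag{6}$$

Put

$$\omega(s)=\mathbb E\!\int_0^se^{-\beta(s-u)}(1+\varepsilon|\lambda|+|q|)\,du+\Big(\mathbb E\!\int_0^se^{-\beta(s-u)}|\lambda|\,du\Big)^{1/2}.$$

For a deterministic kernel with $|k(t)|\le Ce^{-\beta t}$, the martingale isometry gives

$$\mathbb E\Big|\int_{(0,s]}k(s-u)\,dZ(u)\Big|\le C\omega(s). \tag{7}$$

We apply this to the transient left at time $s$ and to the sensor reading:

$$\Psi(s)=\int_s^\infty\Big|\int_{(0,s]}G(t-u)\,dZ(u)\Big|dt,\qquad \widehat X(s)=\frac{\varepsilon N_i(s-1,s]}{w_i}.$$

By (6),

$$N_i(s-1,s]-w_iM(s)=Z_i(s)-Z_i(s-1)+\int_{s-1}^s\big[w_i(M(t)-M(s))+(G*dZ)_i(t)\big]dt,$$

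which is an integral of the form in (7). Therefore

$$\mathbb E\Psi(s)\le C\omega(s),\qquad \mathbb E|\widehat X(s)-X(s)|\le C\varepsilon\,\omega(s). \tag{8}$$

**Lemma 2.** *Let $\Theta=T+\mathbb E\int_0^TX\,dt$. For every controller and regular $f$,*

$$\mathbb E\!\int_0^T(\varepsilon|\lambda|+|q|)\,dt\le C\Theta,\qquad \int_0^T\omega\,ds\le C\varepsilon^{-1/2}\Theta, \tag{9}$$

$$\frac{\varepsilon}{c^\top w}\,\mathbb E\,c^\top N(0,T]=\mathbb E\!\int_0^TX\,dt+O(\varepsilon^{1/2}\Theta), \tag{10}$$

$$\mathbb Ef(X(T))-f(0)=\varepsilon\,\mathbb E\!\int_0^T\big[\mathcal Lf(X)-f'(X)\,v^\top q\big]dt+O(\varepsilon^{3/2}\Theta). \tag{11}$$

*Proof.* Let $I_T=\mathbb E\int_0^T|\lambda|$. Since $\mathbb EM(T)\ge0$ and $v>0$, we have $\mathbb E\int_0^T|q|\le C(T+\varepsilon I_T)$. Equations (6) and (7) and Cauchy–Schwarz give

$$\int_0^T\omega+\mathbb E\!\int_0^T|\lambda-wM|\le C\big(T+\varepsilon I_T+\sqrt{TI_T}\big).$$

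Thus $I_T\le C\,\mathbb E\int_0^TM+C(T+\varepsilon I_T+\sqrt{TI_T})$, which forces $I_T\le C\Theta/\varepsilon$. This proves (9) and bounds $\mathbb E\int_0^T|\lambda-wM|$ by $C\varepsilon^{-1/2}\Theta$. Equation (10) follows because $N$ has intensity $\lambda-q$.

By Itô's formula, the drift of $f(X)$ is

$$\varepsilon f'(X)\big(\nu+(\rho-1)v^\top\Lambda-v^\top q\big)+\sum_j(\lambda_j-q_j)\big[f(X+\varepsilon v_j)-f(X)-\varepsilon v_jf'(X)\big].$$

Taylor expansion and (2) turn this into $\varepsilon[\mathcal Lf(X)-f'(X)v^\top q]$, with error at most $C\varepsilon^2(1+|\lambda-wM|+|q|+\varepsilon|\lambda|)$. Integration gives (11). ∎

## B THE EFFECT OF A BURST

### B.1 A pathwise identity

**Lemma 3.** *Every burst satisfies $0\le y\le v$ and $0\le\sigma\le1$. Moreover $\sigma<1$ unless $\alpha=\mathbf 1$ almost everywhere, and*

$$\log(1/\sigma)\le\sum_jv_jw_j\int\log(1/\alpha_j)\,dt. \tag{12}$$

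*For any integrable $\lambda$ on $(0,\ell]$ and $q=(\mathbf 1-\alpha)\circ\lambda$,*

$$\int v^\top q\,dt=\int\big((\mathbf 1-\alpha)\circ y\big)^\top(\lambda+U*q)\,dt. \tag{13}$$

*Proof.* Consider the Markov renewal process that moves from $j$ to $i$ after delay $t$ with density $v_i\Phi_{ij}(t)/v_j$. Its renewal density is $v_iU_{ij}(t)/v_j$. By (2), its stationary version visits $j$ at rate $v_jw_j$. Mark each visit to $j$ at time $t$ independently with probability $1-\alpha_j(t)$.

There are finitely many marks, so we may decompose according to the last one. This shows that $v_j$ times the probability of no mark strictly after a visit $(j,t)$ solves the first equation in (3). It therefore equals $y_j(t)$. The same decomposition shows that $\sigma$ is the probability that the stationary process has no mark. The bounds follow, and $\sigma<1$ whenever the expected number of marks is positive. Jensen's inequality applied to $\sigma=\mathbb E\prod_{\text{visits}}\alpha_j(t)$ gives (12).

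Write $k=(\mathbf 1-\alpha)\circ y$. Equation (3) says $v^\top=y(t)^\top+\int_t^\infty k(u)^\top U(u-t)\,du$. Multiply by $q(t)$, integrate, and use $y^\top q=k^\top\lambda$. This gives (13). ∎

### B.2 One window of the stochastic network

Fix a window $(s,s+B]$ and write $x=X(s)$. The gains realized in the window form a random burst, with cost $A$ and survival fraction $\sigma$. Put

$$Q(t)=\int_s^tv^\top q,\qquad \Xi(t)=M(t)-M(s)+Q(t),\qquad S=\varepsilon\sup_{s\le t\le s+B}|\Xi(t)|,$$

and abbreviate $Q=Q(s+B)$. For regular $f$, define

$$\Delta=\varepsilon\int_s^{s+B}f'(X)\,v^\top q\,dt-\big[f(x)-f(\sigma x)\big].$$

Expectations $\mathbb E_s$ and norms $\|\cdot\|_r$ are conditional on the history at $s$.

**Lemma 4.** *For every controller:*

*(i) $\|S\|_4\le C\sqrt{\varepsilon B}\,(1+x)$. The integral of $|\lambda|$ over any unit subinterval has conditional mean at most $C(1+x)/\varepsilon$. Both statements also hold when $s$ is a bounded stopping time.*

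*(ii) For $0<\theta<1$, with $C$ independent of $\theta$,*

$$\mathbb E_s|\Delta|\le C\big[\theta\,\mathbb E_s(\varepsilon Q+A)+\varepsilon\Psi(s)+\theta^{-3}(\varepsilon B)^2(1+x)^4\big].$$

*(iii) If suppression is confined to $(s,s+\ell]$ with $\ell$ fixed, then $\mathbb E_s|\Delta|\le C[\sqrt{\varepsilon B}\,(1+x)+\varepsilon\Psi(s)]$.*

*Proof.* We use the Burkholder–Rosenthal inequality: a martingale $Y$ started at zero with jumps bounded by $a$ satisfies $\|\sup|Y|\|_4\le C(\|\langle Y\rangle\|_2^{1/2}+a)$ (Lenglart et al., 1980). Convolutions in this proof start at $s$.

*Moments.* Split $\Lambda=\Lambda^{\rm old}+\Lambda^{\rm new}$ into the contributions of events up to $s$ and after $s$. By (5), $\int_s^\infty|\Lambda^{\rm old}|\le Cx/\varepsilon$. Also $\Lambda^{\rm new}=U*(\Lambda^{\rm old}dt+dZ)$.

Let $J=\int_s^{s+B}|\lambda|$. Since $\Lambda^{\rm new}\ge0$, $U*q\ge0$, and $U$ is bounded,

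$$|\Lambda^{\rm new}|\le C(x/\varepsilon+B+\varepsilon J)+|U*d\widetilde N|.$$

Hence

$$\|\Lambda^{\rm new}(t)\|_4\le C\big[(1+x)/\varepsilon+\varepsilon\|J\|_4+\|J\|_4^{1/2}\big].$$

Integration bounds $\|J\|_4$ by $CB$ times the same bracket. Because $\varepsilon B\to0$, it follows that

$$\|J\|_4\le CB(1+x)/\varepsilon,\qquad \|\Lambda^{\rm new}(t)\|_4\le C(1+x)/\varepsilon. \tag{14}$$

Now $d\Xi=(\nu+(\rho-1)v^\top\Lambda)dt+v^\top d\widetilde N$, so (14) proves (i).

*Removed activity.* By (6), $\lambda+U*q=w(M(s)+\Xi)+e$, where

$$e(t)=\mu+(\rho-1)\Lambda(t)+\int_{(0,s]}G(t-u)\,dZ(u)+\big(G*[(\mu+(\rho-1)\Lambda)du+d\widetilde N]\big)(t).$$

Let $e^{\rm old}$ collect the integral over $(0,s]$ and the terms containing $\Lambda^{\rm old}$. Let $e^{\rm new}$ be the rest. For fixed $t$, the stochastic integral $(G*d\widetilde N)(t)$ has predictable variation of $L^2$ norm at most $C(1+x)/\varepsilon$, by (14) and the decay of $G$. Thus

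$$\int_s^{s+B}|e^{\rm old}|\le\Psi(s)+Cx,\qquad \|e^{\rm new}(t)\|_4\le C\varepsilon^{-1/2}(1+x). \tag{15}$$

Identity (13) holds path by path, so it applies to the realized gains. With the definition of $\sigma$ and $0\le y\le v$, it yields

$$|\varepsilon Q-(1-\sigma)x|\le(1-\sigma)S+C\varepsilon\int|\mathbf 1-\alpha|\,|e|\,dt.$$

Here $1-\sigma\le\min(1,CA)$ by Assumption 2.

*The test function.* We have $|X(t)-(x-\varepsilon Q(t))|\le S$, and $Q(t)$ is continuous and nondecreasing. Since $f'$ is Lipschitz and has finite total variation,

$$\Big|\varepsilon\int f'(X)\,dQ-[f(x)-f(x-\varepsilon Q)]\Big|\le CS\min(1,\varepsilon Q).$$

Combining the last two displays gives

$$|\Delta|\le CS\min(1,\varepsilon Q+A)+C\varepsilon\int|\mathbf 1-\alpha|\,|e|\,dt.$$

Part (iii) follows from (i) and (15). For (ii), apply $u\le\theta+\theta^{-3}u^4$ to $u=S$ and to $u=\varepsilon|e^{\rm new}(t)|$. Then use (i), (15), and the fact that $\varepsilon$ and $\varepsilon^2B$ are at most $(\varepsilon B)^2$. ∎

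## C LOWER BOUND FOR ALL CONTROLLERS

For $a\in\{0,1\}$ and $g_0>0$, define $f_0$ by $f_0(0)=0$ and

$$f_0'(x)=\frac{g_0-a\,m(x)}{xD(x)}=\int_0^1(g_0-aux)\,u^{\nu-1}e^{-\kappa x(1-u)}\,du.$$

This function is smooth on $[0,\infty)$. Differentiating $x^\nu e^{\kappa x}f_0'(x)$ and using (4) gives, for every rule,

$$\mathcal Lf_0=g_0-ax,\qquad f_0(L)-f_0(\sigma L)=\tau\,(g_0-a\overline W). \tag{16}$$

**Proposition 1.** *Fix $p\ge0$ and $\Gamma<\infty$. Uniformly over controllers with $W,P\le\Gamma$, we have $W+pP\ge g(p)-o(1)$.*

*Proof.* We may assume $g(p)>0$. Take $a=1$ and $0<g_0<g(p)$.

*A bounded test function.* The function $m$ increases strictly from zero, and it is unbounded when $\kappa\ge0$. When $\kappa<0$, sending $L\to\infty$ with a fixed burst gives $\tau\to\infty$, so $g(p)\le m(\infty)$. In both cases there is a unique $x_1$ with $m(x_1)=g_0$, and $x_1>g_0$. The derivative $f_0'$ is positive before $x_1$ and negative after it. Also $x_1f_0''(x_1)=g_0-x_1<0$.

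For small $\zeta>0$, choose a smooth $\chi$ that vanishes on $(-\infty,0]$, with $0\le\chi'\le1$ and $\chi'=1$ on $[\zeta,\infty)$. Put $f'=\chi(f_0')$. Then $f$ is regular, nondecreasing, and constant beyond $x_1$. On $[0,x_1]$ we have $0\le f_0'-f'\le\zeta$. There we also have $f''\ge f_0''$, because $f_0''<0$ wherever $f_0'<\zeta$. Hence

$$\mathcal Lf(x)\ge g_0-x-(\nu+|\kappa|x_1)\zeta\qquad(x\ge0). \tag{17}$$

For any $x>0$ and any burst with $\sigma<1$, take $L=\min(x,x_1)$. Since $g_0<\overline W+p\overline P$, equation (16) gives

$$f(x)-f(\sigma x)\le f_0(L)-f_0(\sigma L)\le pA. \tag{18}$$

The bound by $pA$ is trivial if $x=0$ or $\sigma=1$.

*Windows.* For all large $T$, equation (10) gives $\Theta\le CT$, and also $\mathbb E\int_0^Th\le C\varepsilon T$. Use windows starting at $s_k=s_0+kB\le T$. Averaging over $s_0\in[0,B)$ and using (8) and (9), we can choose $s_0$ so that

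$$\varepsilon\sum_k\mathbb E\Psi(s_k)\le C\varepsilon^{1/2}T/B=o(\varepsilon T).$$

Fix $x_2>x_1$. We bound the contributions of the windows to $\varepsilon\,\mathbb E\int f'(X)v^\top q$, whose integrand is nonnegative. By (18), Lemma 4(ii), and (9), windows with $X(s_k)\le x_2$ contribute at most

$$p\,\mathbb E\int_0^{T+B}h+\varepsilon T\,(C\theta+o(1)).$$

A window with $X(s_k)>x_2$ contributes only after $X$ reaches $x_1$. Start a new window at that stopping time. Since $X\ge0$, it has $\varepsilon Q\le x_1+S$. By Lemma 4(i), the conditional mean contribution is at most a constant independent of $x_2$.

Each such occurrence completes a downcrossing of $[x_1,x_2]$. Let $n_\downarrow$ count the downcrossings completed by $T+B$, and let $H$ be the predictable indicator that one is in progress. Then

$$(x_2-x_1)\,n_\downarrow\le X(T+B)-\int_0^{T+B}H\,dX.$$

The mean of the right side is bounded by the expected total variation of the drift of $X$. By (9) this is at most $C\varepsilon T$. These windows therefore contribute at most $C\varepsilon T/(x_2-x_1)$. The interval $[0,s_0]$ contributes an amount bounded independently of $T$.

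*Conclusion.* Insert these bounds and (17) into (11). Divide by $\varepsilon T$, use (10), and let $T\to\infty$. Since $f$ is bounded,

$$W+pP\ge g_0-(\nu+|\kappa|x_1)\zeta-C\theta-\frac{C}{x_2-x_1}-o(1).$$

Let $\varepsilon\to0$, then $\theta\to0$ and $x_2\to\infty$, then $\zeta\to0$, and finally $g_0\uparrow g(p)$. ∎

## D PROOF OF THEOREM 1

### D.1 Stability of the threshold–burst rule

Fix a rule. It suffices to consider horizons $T$ that are multiples of $B$. Write $x_k=X(kB)$ and $\xi_k=|\widehat X(kB)-x_k|$. Let $E_k=\{\widehat X(kB)\ge L\}$ be the event that window $k$ contains a burst. Summing over $0\le k<T/B$, set

$$\Sigma=\sum_k\mathbb E(1+x_k),\qquad \Sigma_1=\sum_k\mathbb E[(1+x_k)\mathbf 1_{E_k}].$$

In window $k$ we have $X\le x_k+S$, so Lemma 4(i) gives $\Theta\le CB\Sigma$. The blocked drive vanishes during the last $B-\ell$ units of each window, and $e^{-\beta(B-\ell)}/\varepsilon\to0$. Lemma 4(i) therefore gives

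$$\omega(kB)\le C\varepsilon^{-1/2}\sum_{l<k}e^{-\beta B(k-1-l)}\,\mathbb E(1+x_l).$$

By (8),

$$\sum_k\mathbb E[\xi_k+\varepsilon\Psi(kB)]\le C\varepsilon^{1/2}\Sigma. \tag{19}$$

Apply Lemma 4(iii) with $f(x)=x$ on each $E_k$, and use (9). This gives

$$(1-\sigma)\sum_k\mathbb E[x_k\mathbf 1_{E_k}]\le C\varepsilon B\,\Sigma+C\sqrt{\varepsilon B}\,\Sigma_1+C\varepsilon^{1/2}\Sigma.$$

On $E_k$ we have $L\le x_k+\xi_k$. Since $\varepsilon^{1/2}\le\varepsilon B\to0$, it follows that $\Sigma_1\le C\varepsilon B\,\Sigma$. Off $E_k$ we have $x_k\le L+\xi_k$, so $\Sigma\le(1+L)T/B+o(\Sigma)$. Consequently

$$\Sigma\le CT/B,\qquad \Theta\le CT,\qquad \Sigma_1\le C\varepsilon T. \tag{20}$$

The right side of (19) is thus $o(\varepsilon T)$. The same estimates give

$$\mathbb E\int_0^T(X-L)_+\,dt\le B\big(\Sigma_1+C\sqrt{\varepsilon B}\,\Sigma\big)=o(T). \tag{21}$$

### D.2 Performance of the rule

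Take $(a,p)=(1,0)$ or $(0,1)$, and any $g_0>a\overline W+p\overline P$. By (16) and continuity, there is $\theta\in(0,L)$ such that $f_0(x)-f_0(\sigma x)\ge pA$ on $[L-\theta,L+2\theta]$.

Let $f_1$ be smooth, equal to $f_0$ on $[0,L+2\theta]$, and zero for large $x$. Let $\psi$ be smooth and convex, zero on $[0,L+\theta]$, positive afterwards, and eventually linear. Convexity gives $\psi(x)-\psi(\sigma x)\ge(1-\sigma)\psi(x)$. For a sufficiently large constant $C_1$, the function $f=f_1+C_1\psi$ is regular, bounded below, and satisfies

$$f(x)-f(\sigma x)\ge pA\quad(x\ge L-\theta),\qquad \mathcal Lf(x)+ax\le g_0+C(x-L)_+\quad(x\ge0).$$

On $E_k$, either $x_k\ge L-\theta$ or $\xi_k>\theta$. In both cases $f(x_k)-f(\sigma x_k)\ge pA-C\xi_k$. Lemma 4(iii), (19), and (20) now give

$$\varepsilon\,\mathbb E\int_0^Tf'(X)\,v^\top q\,dt\ge p\,\mathbb E\int_0^Th\,dt-o(\varepsilon T).$$

Substitute this and (21) into (11):

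$$\frac aT\,\mathbb E\int_0^TX\,dt+\frac{p}{\varepsilon T}\,\mathbb E\int_0^Th\,dt\le g_0+o(1)+\frac{C}{\varepsilon T}.$$

Let $T\to\infty$ and use (10). Since $g_0$ was arbitrary, the two choices of $(a,p)$ prove part (a).

### D.3 Prices and budgets

Part (a) gives the upper bound in (b). Controllers with $W+pP\le g(p)$ have bounded $W$ and $P$, so Proposition 1 gives the lower bound.

For (c), optimizing a finite mixture of rules is a linear program with two constraints, so two rules suffice. Hence $F$ is convex and nonincreasing. It is finite and continuous on $(\delta_c,\infty)$.

Let $\delta>\delta_c$. Choose a mixture with mean cost strictly below $\delta$ and mean burden arbitrarily close to $F(\delta)$. Drawing its rule at time zero and applying (a) gives the upper bound. If $-p\le0$ is a subgradient of $F$ at $\delta$, then $g(p)=F(\delta)+p\delta$. Proposition 1 gives the matching lower bound.

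Let $\delta<\delta_c$. Then $g(p)-p\delta\ge p(\delta_c-\delta)$ for every $p$. By Proposition 1, no sequence of controllers with $\varepsilon\to0$ and $P\le\delta$ can have bounded $W$. ∎

## E PROOF OF THEOREM 2

(a) Hidden gains equal one, so (3) restricts to a closed system on $O$. The plateau of $U_{OO}$ determines $w_O$ and $v_O$ up to reciprocal scalings, which leave $\sigma$ unchanged. The other ingredients of (4) involve only $\nu$, $\kappa$, and the actuator.

(b) For $\kappa=-1$, the Perron decomposition gives $(I-\rho K)^{-1}=wv^\top/\varepsilon+O(1)$. This proves the statements about $R$ and $r$.

Without suppression, (11) with $f(x)=x$ gives $\Theta\le CT$. Let $\varphi$ be smooth with compact support in $[0,\infty)$, and let $\bar\varphi$ be its mean under the Gamma law with shape $\nu$ and scale one. Define

$$f'(x)=x^{-\nu}e^x\int_0^x(\bar\varphi-\varphi(u))\,u^{\nu-1}e^{-u}\,du.$$

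Then $\mathcal Lf=\bar\varphi-\varphi$. For large $x$,

$$f'(x)=-\frac{\bar\varphi}{x}\int_0^\infty(1+u/x)^{\nu-1}e^{-u}\,du,$$

so $f$ is regular and grows at most logarithmically. Since $\mathbb EX(T)\le\varepsilon\nu T$, equation (11) shows that the long-run mean of $\varphi(X)$ is $\bar\varphi+O(\varepsilon^{1/2})$. By (8) and (9), the same holds for $\varphi(\widehat X)$. The cluster representation (Hawkes & Oakes, 1974) identifies the long-run law of the count with its stationary law. This proves the Gamma limit.

(c) Start with any network satisfying Assumption 1 that has a hidden population $j$. As in Anonymous (2027, Appendix C.4), replace $j$ by two copies with no edge between them. Each keeps the baseline, incoming kernels, and self-kernel of $j$, and has half of its outgoing kernels. Eliminating the copies gives the same observed responses and rates at every $\rho<1$.

The new Perron vectors have entries $w_j$ and $v_j/2$ at each copy. Thus $v^\top\mu$ and $v^\top(\int t\Phi)w$ are unchanged, while $\sum_iv_i^2w_i$ decreases by $v_j^2w_j/2$. Restoring the normalization (2) strictly increases $\nu$. ∎

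## F PROOF OF THEOREM 3

### F.1 The curve $(D,m)$

Put $b(x)=x-m(x)>0$. Integration by parts gives $xD=\nu+\kappa m$. Differentiation then gives

$$m'=Db,\qquad D'=-\frac{D(1-\kappa b)}{x},\qquad b'=1-Db,\qquad D=\kappa+\frac{\nu-\kappa b}{x}. \tag{22}$$

As $x\to0$, we have $D\to\infty$ and $Db\to\nu/(\nu+1)$. Let $x_*\in(0,\infty]$ be the first point where $\kappa b=1$. On $(0,x_*)$ we have $D'<0$. There we also have $Db<1$, because at a first point with $Db=1$ we would have $(Db)'=D'b<0$. Thus $b$ increases, and so does

$$p(x)=-\frac{m'(x)}{D'(x)}=\frac{xb}{1-\kappa b}.$$

There are three cases.

- If $\kappa\le0$, then $x_*=\infty$ and $D\to0$.
- If $\kappa>0$ and $\nu\ge1$, note that $b(x)$ is the mean of the density proportional to $(x-u)^{\nu-1}e^{-\kappa u}$ on $(0,x)$. This law is stochastically smaller than the exponential law of rate $\kappa$, so $\kappa b<1$. Hence $x_*=\infty$ and $D$ decreases to $\kappa$.
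- If $\kappa>0$ and $\nu<1$, the same description gives $\kappa b\to1$ as $x\to\infty$. By (22), $D$ tends to $\kappa$ from below, so $x_*<\infty$. At every point where $\kappa b=1$ we have $b'=(1-\nu)/(\kappa x)>0$, so there is only one such point. Thus $D$ increases after $x_*$, and $\inf D=D(x_*)<\kappa$.

In every case, for $L<x_*$, the function $m+p(L)D$ decreases before $L$ and increases after it. Hence

$$m(x)+p(L)D(x)\ge m(L)+p(L)D(L)\qquad(x>0). \tag{23}$$

### F.2 Optimal feedback

For a graded actuator, (12) gives $\log(1/\sigma)\le\gamma A$. Under the probability measure $dx/(\tau xD(x))$ on $(\sigma L,L)$, the mean of $m$ is $\overline W$. The mean of $D$ is $\log(1/\sigma)/\tau\le\gamma\overline P$. Therefore $\gamma\delta_c\ge\inf D$.

If $\gamma\delta>\inf D$, the smallest solution $L$ of $D(L)=\gamma\delta$ lies below $x_*$. Averaging (23) then gives $F(\delta)\ge m(L)$.

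Conversely, apply gain $e^{-a}$ for one time unit at a site attaining $\gamma$. By (3), $1-\sigma=\gamma a+o(a)$ as $a\to0$, while $A=a+o(a)$. At any level $L$, this gives $(\overline W,\overline P)\to(m(L),D(L)/\gamma)$. A slightly larger level meets the budget strictly. This proves (a), and the three cases above prove (c).

### F.3 Constant suppression

A constant gain $\alpha_j=e^{-a_j}$ within budget has $\sum_ja_j\le\varepsilon\delta$. The Perron eigenvalue of $\rho\,\mathrm{diag}(\alpha)K$ is

$$1+\frac{\kappa\varepsilon-\sum_jv_jw_ja_j}{v^\top w}+O(\varepsilon^2).$$

If $\gamma\delta<\kappa$, it exceeds one for small $\varepsilon$, and the burden is infinite.

Suppose $\gamma\delta>\kappa$, and consider a sequence along which $\varepsilon^{-1}\sum_jv_jw_ja_j\to u$. Necessarily $u\le\gamma\delta$. The Perron decomposition of the mean equations gives $W\to\nu/(u-\kappa)$ if $u>\kappa$, and $W\to\infty$ otherwise. Placing the whole dose at a site attaining $\gamma$ achieves $u=\gamma\delta$.

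Finally, at $\kappa=0$ we have $D(L)=\nu/L$ and $m(L)=\nu L/(\nu+1)$. Hence $F(\delta)=\nu^2/((\nu+1)\gamma\delta)$, which is $\nu/(\nu+1)$ times the constant-gain value. This proves (b). ∎
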